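# ON THE COMPLEXITY OF ACQUIRING PHONOTACTICS AND REPAIRS FROM SURFACE FREQUENCIES IN OPTIMALITY THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Learning a restrictive ranking in Optimality Theory from a set of licit forms is intractable. This paper asks what happens when the learner also sees how frequent those forms are, relative to a known distribution of underlying forms (a rich base). Given the relative ranking of the faithfulness constraints, the problem becomes solvable in polynomial time for *every* typology. The learner recovers the entire grammar, including the repair of each illicit form, without observing any alternation. The number of surface forms needed is determined up to a logarithmic factor. Without the faithfulness ranking, the types of faithfulness constraints fall into exactly three classes: tractable for every base; intractable for the uniform base but tractable for a slightly perturbed one; and intractable however the base is weighted.

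## 1. INTRODUCTION

Magri (2010, 2011) separates two problems in the acquisition of phonotactics within Optimality Theory (henceforth: OT). The *Consistency problem* asks for a ranking that accounts for the data. It is easy for every typology (Tesar and Smolensky 1998). The *Restrictiveness problem* also requires the language of that ranking to be as small as possible. It is intractable, even with time to list all forms and candidates. Magri observes that informative data would remove the difficulty: a learner who knew that /rad/ surfaces as [rat] would exclude [rad] by consistency alone. But infants learn phonotactics before they can analyze alternations, so he sets aside as implausible a procedure that extracts such mappings from the language.

This paper asks whether *counting* provides such a procedure, and at what cost. Suppose that /t/, /d/, /s/ and /z/ are equally frequent underlyingly, and that [z] is illicit. If /z/ is devoiced, then [s] is twice as frequent as [t]. If it is turned into a stop, then [d] is. The two grammars have the same language, but their frequencies reveal the repair. In general matters are less obvious, because many underlying forms share each surface form and only the totals are visible. I call the general task (1) the *Frequency problem*.

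(1) *Given:* a typology, a distribution over its underlying forms (the *base*), and the frequencies of the surface forms that an unknown grammar produces from that base;
*Find:* a grammar in the typology that produces the same frequencies.

The idea that a rich base makes frequencies informative is due to Jarosz (2006a,b), who derives restrictiveness from likelihood maximization and tests the proposal by simulation. Riggle (2006) makes a related proposal based on entropy. To my knowledge, the complexity of this kind of learning has not been determined. The general results closest to it are negative: Magri's, and Eisner's (2000) hardness result for ranking from incompletely observed forms. On the positive side, the ranking biases of Prince and Tesar (2004) and Hayes (2004) come with no general guarantee, and Magri's (2013) guarantee concerns a special class of languages.

Section 2 shows that problem (1) is easy for every typology once the relative ranking of the faithfulness constraints is known. Section 3 drops that assumption and classifies the complexity of the problem by the type of the faithfulness constraints. Section 4 discusses implications and limitations. The longer proofs are collected in a final Appendix.

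## 2. GIVEN THE FAITHFULNESS HIERARCHY, THE FREQUENCY PROBLEM IS EASY

A typology consists of finite sets $\mathcal X$ and $\mathcal Y$ of underlying and surface forms, a non-empty candidate set $Gen(x)\subseteq\mathcal Y$ for each $x\in\mathcal X$, and a set $\mathcal C$ of $n$ constraints. A constraint $C$ assigns a number of violations $C(x,y)$ to each candidate $y\in Gen(x)$. It is a *markedness* constraint if this number depends only on $y$. I call every other constraint a *faithfulness* constraint, and assume nothing about it. Any two candidates for the same underlying form are assumed to differ on some constraint. Each ranking thus defines a function from $\mathcal X$ to $\mathcal Y$, its *grammar*, whose range is its *language*. Throughout, $g$ is the grammar of the target ranking.

A base assigns a positive integer weight $w_x$ to each underlying form. Let $W$ be the total weight. The *uniform* base has all weights equal to 1. The underlying distribution $p$, the surface counts $c$ and the surface distribution $q$ are defined in (2).

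$$(2)\qquad p(x)=\frac{w_x}{W},\qquad c(y)=\sum_{x:\,g(x)=y}w_x,\qquad q(y)=\frac{c(y)}{W}.$$

The Frequency problem can now be stated as (3). As in Magri's universal formulation, the typology is part of the input. For the uniform base, the size is polynomially equivalent to his, once forms that are not candidates are dropped from $\mathcal Y$.

(3) *Given:* a) a typology $(\mathcal X,\mathcal Y,Gen,\mathcal C)$ and a base,
  b) the surface counts $c$ produced by an unknown target ranking;
*Find:* a ranking that produces the counts $c$;
*Size:* $\max\{n,|\mathcal Y|,W\}$.

The language of a ranking consists of the forms with non-zero count. Any solution of (3) therefore generates exactly the target language. It also attains the largest possible likelihood of the counts. Exact counts are only a convenience: by Hoeffding's inequality, rounding recovers them with probability at least $1-\delta$ from $2W^2\ln(2|\mathcal Y|/\delta)$ independent draws from $q$.

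I start by showing why frequencies carry information about repairs. A *plan* is a probability distribution $\pi$ on the pairs $(x,y)$ with $y\in Gen(x)$ whose marginals are $p$ and $q$. It is a hypothesis about which underlying forms account for which surface forms. Its *cost* on a constraint $C$ is $\sum\pi(x,y)C(x,y)$. The true plan $\pi_g$ gives probability $p(x)$ to each pair $(x,g(x))$.

**Claim 1.** *Let $F_1\gg\dots\gg F_k$ be the faithfulness constraints in their target order. Then $\pi_g$ is the unique plan whose vector of costs on $F_1,\dots,F_k$ is lexicographically smallest.*

*Proof.* For each pair $(x,y)$, list the differences $C(x,y)-C(x,g(x))$ for all $n$ constraints in target order. This vector is zero if $y=g(x)$. Otherwise it has a first non-zero entry, which is positive. A plan $\pi\ne\pi_g$ gives positive probability to a pair of the second kind. Hence the $\pi$-average of these vectors also has a first non-zero entry, which is positive. Since $\pi$ has marginal $p$, this average is the cost vector of $\pi$ minus that of $\pi_g$. Since both plans have marginal $q$, its markedness entries are zero. The first non-zero entry thus belongs to a faithfulness constraint. □

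In other words, an OT grammar is the *optimal transport* of the base onto the surface distribution, with faithfulness as the cost. It can be computed by solving $k$ linear programs in succession, without even knowing what the markedness constraints are. The same proof applies to a Harmonic Grammar with unique winners, with the weighted sum of faithfulness violations as the cost.

Arguments of this form are known for threshold functions (Chow 1961), power diagrams (Aurenhammer et al. 1998) and discrete choice (Chiong et al. 2016). Within OT, Claim 1 extends Moreton's (2004) ban on circular chain shifts. If faithful candidates are available and violate no faithfulness constraint, moving a little probability from the mappings of a cycle onto the faithful mappings gives a second plan that costs no more.

The learner still needs a ranking. To obtain one directly, I single out the constraints whose effect can be read off the surface form.

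(4) Let $T$ be a function from $\mathcal Y$ to the non-negative integers.
a. $C$ is *legible*, with *cue* $T$, if for every $x$ and all $y,y'\in Gen(x)$: $C(x,y)=C(x,y')$ iff $T(y)=T(y')$.
b. $C$ is *oriented*, with cue $T$, if for every $x$ and all $y,y'\in Gen(x)$: $C(x,y)<C(x,y')$ iff $T(y)<T(y')$.

Oriented constraints are legible. Every markedness constraint is oriented, with itself as cue. MAX is oriented when $Gen$ only deletes segments and changes features, since it then prefers longer outputs. IDENT for a binary feature in a single position is legible, with the surface value of the feature as cue. It is usually not oriented, because the value it prefers depends on the input.

Cues can be found in polynomial time. Take the equivalence relation on $\mathcal Y$ generated by the ties of $C$ between candidates for the same input. Draw an arrow from the class of $y$ to that of $y'$ whenever $C$ prefers $y$ to $y'$ for some input. Then $C$ is legible iff there is no loop, and any numbering of the classes is a cue. It is oriented iff there is no directed cycle, and any topological numbering is a cue. Fix one cue for each legible constraint, satisfying (4b) if the constraint is oriented.

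A *prefix* $P$ is a sequence of distinct constraints. Let $S_P(x)$ be the set of candidates for $x$ that survive evaluation by $P$. All of them tie on every constraint in $P$. Call $P$ *safe* if $g(x)\in S_P(x)$ for every $x$. Write $PC$ for $P$ followed by $C$. If $C$ is legible with cue $T$, then $T$ takes a single value $t_{P,C}(x)$ on $S_{PC}(x)$. The *discrepancy* (5) compares the observed mean of the cue with the mean predicted if $C$ is ranked next.

$$(5)\qquad d(P,C)=\sum_y q(y)\,T(y)\;-\;\sum_x p(x)\,t_{P,C}(x).$$

The first sum involves only surface forms and the second only underlying forms. The learner never has to pair them up.

Let $H$ be a list of constraints, given in their target order, that includes all those that are not legible. Algorithm (6) is *Frequency-based Constraint Demotion* (henceforth: FCD).

(6) Start with the empty prefix $P$ and repeat $n$ times:
a. for each constraint $C$ outside both $P$ and $H$, test whether $d(P,C)=0$;
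b. if some constraint passes, append to $P$ the first one that does, in a fixed enumeration of $\mathcal C$;
c. otherwise, append the first member of $H$ that is not yet in $P$.

To illustrate, take Magri's (2011) typology with the forms *ta, da, rat, rad*, where $Gen$ changes obstruent voicing. Its constraints are a ban $M$ on voiced obstruents, IDENT[VOICE] ($F_{\rm gen}$), and the restriction of the latter to onsets ($F_{\rm pos}$). With the uniform base, final devoicing gives the four forms the counts $1,1,2,0$. All three constraints are legible, so $H$ can be empty. The first two rounds are shown in (7). They lead to the target ranking $F_{\rm pos}\gg M\gg F_{\rm gen}$.

(7)

| prefix | constraint | cue | observed | predicted |
|---|---|---|---|---|
| empty | $M$ | voicing | 1/4 | 0 |
| empty | $F_{\rm gen}$ | voicing | 1/4 | 1/2 |
| empty | $F_{\rm pos}$ | onset voicing | **1/4** | **1/4** |
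| $F_{\rm pos}$ | $F_{\rm gen}$ | voicing | 1/4 | 1/2 |
| $F_{\rm pos}$ | $M$ | voicing | **1/4** | **1/4** |

To analyze FCD, define its *ideal run* by replacing the test in (6a) with the question whether $PC$ is safe. The ideal run makes at most $n^2$ tests and does not depend on the base. Its correctness is Tesar and Smolensky's (1998) argument for Recursive Constraint Demotion.

**Lemma 1.** *The ideal run never gets stuck, all its prefixes are safe, and it returns a ranking whose grammar is $g$.*

*Proof.* The empty prefix is safe. Let $P$ be safe and incomplete, and let $C^*$ be the constraint outside $P$ that the target ranks highest. Any $y\in S_P(x)$ ties with $g(x)$ on $P$, hence on every constraint that the target ranks above $C^*$. So $C^*(x,g(x))\le C^*(x,y)$, and $PC^*$ is safe.

Step (6b) preserves safety by definition. If no constraint passes, then $C^*$ belongs to $H$, and it is the constraint appended in (6c). Finally, a complete safe prefix leaves one survivor for each $x$, namely $g(x)$. □

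**Lemma 2.** *Let $P$ be safe and let $C\notin P$ be legible with cue $T$. Put $e(x)=T(g(x))-t_{P,C}(x)$. Then $d(P,C)=\sum_xp(x)e(x)$, and $e(x)=0$ iff $g(x)\in S_{PC}(x)$. If $C$ is oriented, then $e(x)\ge0$ for every $x$.*

*Proof.* The identity follows from (2) and (5). Pick $y\in S_{PC}(x)$, so that $e(x)=T(g(x))-T(y)$. Since $g(x)\in S_P(x)$, we have $C(x,g(x))\ge C(x,y)$, with equality iff $g(x)\in S_{PC}(x)$. Now apply (4). □

For an oriented constraint, the terms $p(x)e(x)$ cannot cancel, so $d(P,C)=0$ iff $PC$ is safe. If all constraints outside $H$ are oriented, FCD therefore follows its ideal run. This proves the following claim.

**Claim 2.** *Suppose that every constraint outside $H$ is oriented. For every typology and every base, FCD returns in polynomial time a ranking whose grammar is $g$. In particular, the Frequency problem is tractable given the relative ranking of the faithfulness constraints.*

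If the order of $H$ is unknown, one can try all $|H|!$ orders and keep a ranking that reproduces the counts. So problem (3) is tractable, with no ranking information, whenever the number of non-oriented constraints is bounded. This covers, for instance, typologies with MAX, DEP and arbitrarily many markedness constraints. The frequencies are essential: Lemma 6 in the Appendix shows that the Restrictiveness problem is NP-hard even when *all* constraints are oriented and the data display every licit form.

FCD uses only the means of the cues, so it need not see every licit form. Say that the target has *separation* $\Delta>0$ if every other grammar in the typology disagrees with $g$ on inputs of total probability at least $\Delta$. *Sampled FCD* replaces the two means in (5) by sample means. A constraint passes if the estimated discrepancy is less than $\Delta/2$ in absolute value. Here $p$ may be any distribution with full support.

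**Claim 3.** *(a) Suppose that the constraints outside $H$ are oriented, with cues in $\{0,\dots,V\}$, and that the target has separation $\Delta$. Given*

$$m\;\ge\;\frac{18V^2}{\Delta^2}\,\ln\frac{4n^2}{\delta}$$

*draws from $q$ and $m$ unrelated draws from $p$, sampled FCD returns a ranking whose grammar is $g$ with probability at least $1-\delta$. This remains true if the underlying forms are drawn from any distribution within total variation distance $\Delta/(6V)$ of $p$.*

*(b) For every even $V\ge2$ and every $\Delta\le1/4$, there is a typology with two markedness constraints valued in $\{0,\dots,V\}$, and a base, with the following property. Both rankings have separation $\Delta$, and any learner that identifies the target language with probability at least $2/3$ needs at least $V^2/(180\Delta^2)$ surface forms.*

For comparison, a learner who is given underlying/surface *pairs* needs at least $1/(2\Delta)$ of them for an even chance of refuting a grammar with error $\Delta$. For bounded $V$, doing without alternations thus costs at most a squaring of that sample size and a logarithmic factor. The number of forms does not enter the bound.

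## 3. WITHOUT THE FAITHFULNESS HIERARCHY, THERE ARE EXACTLY THREE CASES

A fixed faithfulness hierarchy, in the spirit of Steriade's (2001) P-map, is a strong assumption. Without it, FCD must test constraints that are not oriented. The errors $e(x)$ can then have both signs, and they may cancel. The next claim says that cancellation is a coincidence, which a small perturbation of the base removes. This style of analysis comes from Spielman and Teng (2004), and is applied to learning by Kalai and Teng (2008).

**Claim 4.** *Fix a typology and a target ranking, and suppose only that every constraint outside $H$ is legible. Draw the weights $w_x$ independently, each uniformly from a set of $K$ positive integers. With probability at least $1-n^2/K$, FCD returns a ranking whose grammar is $g$.*

*Proof.* Consider a test $(P,C)$ of the ideal run. Neither the test nor the function $e$ of Lemma 2 depends on the weights. If $PC$ is safe, the discrepancy is zero. Otherwise $e(x_0)\neq0$ for some $x_0$. Whatever the other weights are, at most one value of $w_{x_0}$ makes $\sum_xw_xe(x)$ vanish. Each of the at most $n^2$ tests is thus answered wrongly with probability at most $1/K$. If none is, FCD follows the ideal run. □

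Weights from $\{B+1,\dots,B+K\}$, with $K=\lceil n^2/\delta\rceil$ and $B=\lceil K/\varepsilon\rceil$, are all within a factor $1+\varepsilon$ of one another. Their total is polynomial in $|\mathcal X|$, $n$, $1/\delta$ and $1/\varepsilon$. So when all constraints are legible, a nearly uniform base makes the whole grammar learnable in polynomial time with no ranking information.

Is the perturbation needed? And could it help beyond legible constraints? To answer both questions, I classify faithfulness constraints by type. A *table* is a finite matrix $f$ of non-negative integers, with rows for underlying feature values and columns for surface feature values. A constraint has *type* $f$ if

$$C(x,y)=f(\varphi(x),\psi(y))$$

for some assignment $\varphi$ of rows to underlying forms and $\psi$ of columns to surface forms. Given a finite set $\Gamma$ of tables, a *$\Gamma$-typology* is one whose faithfulness constraints all have types in $\Gamma$. Its generating function and markedness constraints are unrestricted. Exactly one of the conditions in (8) holds.

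(8) a. In each table, all rows order the columns in the same way, ties included.
b. In each table, all rows have the same ties. But in some table, two rows order two columns in opposite ways.
c. In some table, two columns are tied in one row and not in another.

The three cases are illustrated in (9). Table (9a) penalizes deletion (second column) more heavily for one class of segments than for another. Table (9b) is IDENT for a binary feature. The tables in (9c) are IDENT[+F] and IDENT for a three-valued feature.

$$(9)\qquad \text{a. }\begin{bmatrix}0&1\\0&2\end{bmatrix}\qquad \text{b. }\begin{bmatrix}0&1\\1&0\end{bmatrix}\qquad \text{c. }\begin{bmatrix}0&0\\1&0\end{bmatrix},\ \begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix}$$

A *weighting scheme* is a polynomial-time procedure, possibly randomized, that takes a typology and writes down a base in unary. The uniform base and the perturbed bases above are examples. An algorithm *succeeds* under a scheme if, for every $\Gamma$-typology and every target, it finds a ranking with the target language from the counts with probability at least $1/2$. The probability is over the weights and the algorithm's own random choices.

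**Claim 5.** *Consider the Frequency problem for $\Gamma$-typologies, with no ranking information.*

*(a) In case (8a), it is solvable in polynomial time for every base.*

*(b) In case (8b), it is NP-hard for the uniform base, even if only the target language has to be matched. For the random bases of Claim 4, it is solvable in polynomial time with probability at least $1-n^2/K$.*

*(c) In case (8c), no polynomial-time algorithm succeeds under any weighting scheme, unless $\mathrm{NP}=\mathrm{RP}$.*

For the positive parts, fix a row $a$ of $f$ and take $T(y)=f(a,\psi(y))$. With this cue, a constraint of type $f$ is oriented in case (8a) and legible in case (8b). Claims 2 and 4 then apply with $H$ empty.

The negative parts are Lemmas 4 and 5 in the Appendix. In case (8b), a uniform base can hide the difference between a ranking and its reversal. The counts then say only which constraint lies between which others. In case (8c), a hard problem can be encoded with sixteen surface forms. There are then so few possible counts that an algorithm could try them all, so receiving the true ones cannot help.

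Magri (2011, §4) suggests looking for tractability in typologies of segments, by restricting the *markedness graph* that records which features interact. For single segments with total binary features, frequencies make such restrictions unnecessary. Moreover, it is enough to perturb one number per feature.

(10) a. $\mathcal X=\mathcal Y=Gen(x)=\{0,1\}^N$, with one IDENT constraint per feature.
b. The markedness constraints take values in $\{0,1\}$, and each depends on at most two features.
c. In the base, features are independent, and feature $i$ equals 1 with probability $\theta_i$.

**Claim 6.** *Fix a typology as in (10) and a target. Draw the $\theta_i$ independently and uniformly from an interval of length $\sigma$ in $(0,1)$. Given a separation $\Delta$ for the resulting base, the target grammar can be found from unpaired draws, with probability at least $1-2\delta$, in time polynomial in $n$, $1/\Delta$, $1/\sigma$ and $1/\delta$. No ranking information and no assumption on the markedness graph are needed.*

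The $2^N$ forms are never listed. If the interval lies in $[1/4,3/4]$, one can always take $\Delta=4^{-N}=|\mathcal X|^{-2}$. For fixed $\sigma$ and $\delta$, even the worst case is then polynomial in Magri's measure of size.

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

Magri concludes from the hardness of the Restrictiveness problem that the learner needs restrictions on generating functions and constraint sets. The results above give a second route. With a known base and a known faithfulness hierarchy, counting replaces alternations in every typology. Without the hierarchy, what matters is which candidates the faithfulness constraints leave tied. The markedness constraints can be arbitrary throughout.

Three limitations should be kept in mind. First, the base has to be known, up to the tolerance in Claim 3. This is a quantitative strengthening of Richness of the Base, and whether real lexicons come close to it is an empirical matter.

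Second, the separation can be exponentially small in the number of constraints, and settling for an approximately correct grammar does not remove the difficulty. Let the surface forms be $0,\dots,2^b-1$, and give each input $j=1,\dots,2^b-1$ the candidates $j-1$ and $j$. Take a markedness constraint against each value of each binary digit. One ranking always selects the smaller candidate and another always the larger. They disagree on every input, yet under the uniform base their surface distributions are at total variation distance $1/(2^b-1)$.

Third, the hardness results use artificial generating functions. IDENT summed over the segments of a word is in general not legible, but it may behave better in natural typologies than Claim 5(c) suggests. This leads to the open question (11).

(11) For words with local markedness constraints and independently drawn underlying segments, can the faithfulness hierarchy be recovered efficiently from surface frequencies?

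## 5. APPENDIX

I use two standard NP-complete problems. One is 3-Satisfiability (Garey and Johnson 1979). The other is *Betweenness* (Opatrny 1979): given triples $(i,j,k)$ of distinct elements of a finite set, decide whether some linear order places $j$ between $i$ and $k$ for every triple. I also use Hoeffding's (1963) inequality: the mean of $m$ independent draws of a variable in $[0,V]$ deviates from its expectation by $\eta$ or more with probability at most $2\exp(-2m\eta^2/V^2)$.

### 5.1. Proof of Claim 3

**Lemma 3.** *In the setting of Lemma 2, suppose that $PC$ is not safe and that the target has separation $\Delta$. Then the inputs with $e(x)\ne0$ have total probability at least $\Delta$.*

*Proof.* Complete $PC$ with the remaining constraints in target order, and let $h$ be the resulting grammar. If $e(x)\ne0$, then $g(x)\notin S_{PC}(x)$, so $h(x)\neq g(x)$. If $e(x)=0$, then $g(x)\in S_{PC}(x)$. Every other survivor ties with $g(x)$ on $PC$, and so loses to it on the highest remaining constraint that distinguishes them. Hence $h(x)=g(x)$. Thus $h$ is a grammar other than $g$ that disagrees with $g$ exactly where $e(x)\ne0$. □

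For part (a), consider the tests of the ideal run. If $PC$ is safe, then $d(P,C)=0$. Otherwise $d(P,C)\ge\Delta$ by Lemmas 2 and 3, because each $e(x)$ is a non-negative integer.

These tests involve at most $2n^2$ means, all specified independently of the samples. Each sample mean deviates from its expectation by $\Delta/6$ or more with probability at most

$$2\exp\!\big(-m\Delta^2/(18V^2)\big)\le\delta/(2n^2).$$

Replacing $p$ by a distribution within distance $\Delta/(6V)$ changes the expectation of $t_{P,C}$ by at most $\Delta/6$. With probability at least $1-\delta$, every discrepancy on the ideal run is therefore estimated with error below $\Delta/2$. Sampled FCD then follows the ideal run, and Lemma 1 applies.

For part (b), write $V=2\ell$ and $\epsilon=\Delta^2/V^2$. The surface forms are $y_0,\dots,y_V,z_0,z_1$. The constraints are $M_1(y_j)=j$ and $M_2(y_j)=V-j$, and each $z_i$ has the violations of $y_i$. For $0\le j\le V+1$, put

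$$r_j=\frac{\min\{j,\,V+1-j\}}{\ell(\ell+1)}.$$

Then $r_0=r_{V+1}=0$, the $r_j$ sum to 1, and $|r_{j+1}-r_j|\le4/V^2$. The underlying forms are given in (12).

(12)

| underlying form | candidates | probability |
|---|---|---|
| $u_j$, for $0\le j\le V$ | $y_j$ | $(1-\Delta-\epsilon)/(V+1)$ |
| $x_j$, for $1\le j\le V$ | $y_{j-1},\,y_j$ | $\Delta r_j$ |
| $x_*$ | $z_0,\,z_1$ | $\epsilon$ |

One ranking always selects the smaller index and the other the larger. Their grammars disagree with probability $\Delta+\epsilon$, and their languages differ on $z_0$ and $z_1$. Let $q$ and $q'$ be their surface distributions. On each $y_j$, both are at least $1/(2(V+1))$, and they differ by at most $4\Delta/V^2$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/(4\min\{a,b\})$, their squared Hellinger distance satisfies

$$(13)\qquad \frac12\sum_y\Big(\sqrt{q(y)}-\sqrt{q'(y)}\Big)^2\;\le\;\frac{4\Delta^2(V+1)^2}{V^4}+\epsilon\;\le\;\frac{10\Delta^2}{V^2}.$$

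Squared Hellinger distance is subadditive over independent draws, and the squared total variation distance is at most twice the squared Hellinger distance. The two distributions of samples of size $m$ are thus at total variation distance at most $\sqrt{20m}\,\Delta/V$. Success with probability $2/3$ on both targets requires this distance to be at least $1/3$. Hence $m\ge V^2/(180\Delta^2)$. □

### 5.2. Proof of Claim 5

The reductions below may run an algorithm on counts that no ranking produces. This is harmless, as the algorithm can be stopped at its time bound and its output checked.

**Lemma 4.** *In case (8b), finding a ranking with the target language from the counts of the uniform base is NP-hard.*

*Proof.* Choose $f\in\Gamma$, rows $a,a'$ and columns $b,b'$ with $f(a,b)<f(a,b')$ and $f(a',b)>f(a',b')$. Given an instance of Betweenness, build the typology (14).

(14) a. Each triple $\tau=(i,j,k)$ contributes two underlying forms $x_\tau,x'_\tau$. Both have the three candidates $y_{\tau,i},y_{\tau,j},y_{\tau,k}$.
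b. Each element $h$ contributes a constraint $F_h$ of type $f$. It assigns row $a$ to every $x_\tau$ and row $a'$ to every $x'_\tau$. It assigns column $b$ to the forms $y_{\tau,h}$ and column $b'$ to all other surface forms.

If $h$ is not in $\tau$, then $F_h$ ties the three candidates. If $h$ is in $\tau$, then $F_h$ prefers $y_{\tau,h}$ to the other two for the input $x_\tau$. For the input $x'_\tau$, it ties the other two and prefers them to $y_{\tau,h}$.

So $x_\tau$ surfaces as the candidate of the highest of $F_i,F_j,F_k$. For $x'_\tau$, the two highest eliminate their own candidates in turn, leaving that of the lowest. The candidate of the middle constraint has count 0, and the other two have count 1.

For every triple $\tau=(i,j,k)$, prescribe $c(y_{\tau,i})=c(y_{\tau,k})=1$ and $c(y_{\tau,j})=0$. If the Betweenness instance has a solution, that solution is a ranking that produces these counts. Conversely, any ranking whose language is the support of $c$ solves the instance. □

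**Lemma 5.** *In case (8c), a polynomial-time algorithm that succeeds under some weighting scheme implies $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Choose $f\in\Gamma$, rows $a,a'$ and columns $b,b'$ with $f(a,b)=f(a,b')$ and $f(a',b)<f(a',b')$.

Given an instance of 3-Satisfiability, replace each variable by three copies, one in each of three groups. Require the three copies to be equal. Impose each clause on the first copy of its first variable, the second copy of its second, and the third copy of its third. The result is an equisatisfiable set of *conditions*, each on one variable from each group. Build the typology (15).

(15) a. $\mathcal Y=\{0,1\}^3\times\{\text{good},\text{bad}\}$.
b. Each condition is an underlying form $x$. For each $s\in\{0,1\}^3$, it has the candidate $(s,\text{good})$ if $s$ satisfies $x$, and the candidate $(s,\text{bad})$ otherwise.
c. Each variable $v$ of group $j$ and each bit $\beta$ contribute a constraint $F_{v,\beta}$ of type $f$. It assigns row $a'$ to the conditions that mention $v$, and row $a$ to the others. It assigns column $b$ to the surface forms with $s_j=\beta$, and column $b'$ to the others.

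Thus $F_{v,\beta}$ prefers $s_j=\beta$ on the inputs that mention $v$, and is indifferent on all other inputs. A ranking defines the assignment that gives $v$ the value $\beta$ iff $F_{v,\beta}\gg F_{v,1-\beta}$. Every assignment arises in this way.

The winner for $x$ is the candidate whose bits are the values assigned to the variables of $x$. Indeed, the highest constraint that distinguishes it from a competitor is the higher member of a pair $F_{v,0},F_{v,1}$, and this constraint prefers the assigned value. Hence a ranking's language contains no bad form iff its assignment satisfies all the conditions.

Now apply the weighting scheme. The total weight $W$ is polynomially bounded, and there are at most $(W+1)^{16}$ possible vectors of counts. Run the algorithm on each of them. Accept iff one of the returned rankings defines a satisfying assignment.

An unsatisfiable instance is never accepted. For a satisfiable instance, fix in advance a target ranking that defines a satisfying assignment. Its counts are among those tried. With probability at least $1/2$, the algorithm returns on those counts a ranking with the same language, which contains no bad form. So 3-Satisfiability is in RP. □

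### 5.3. Proof of Claim 6

Take $H$ empty. Each markedness constraint is its own cue, and the IDENT constraint $F_i$ has the cue $T(y)=y_i$, so $V=1$. Put $\gamma=\sigma\delta/(2n^2)$. I first show that, with probability at least $1-\delta$ over the $\theta_i$, every unsafe test of the ideal run has $|d(P,C)|\ge\gamma\Delta$. For markedness constraints this follows from Lemmas 2 and 3.

Consider an unsafe test $(P,F_i)$. Group the inputs into pairs $x^0,x^1$ that differ only in feature $i$, the superscript giving its value. No constraint but $F_i$ treats the two inputs differently. Hence $S_P(x^0)=S_P(x^1)$. If feature $i$ is constant on this set, then $e(x^0)=e(x^1)=0$, since $P$ is safe. Otherwise $t_{P,F_i}(x^s)=s$ for $s=0,1$.

In the latter case, turn to the target ranking. The two inputs again have the same survivors just above $F_i$. If these survivors show both values of feature $i$, then $g(x^s)_i=s$, and $e$ vanishes on the pair. If they all have the value $\beta$, then $e(x^s)=\beta-s$. The pair then contributes its probability times $\beta-\theta_i$ to the discrepancy.

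Let $\rho$ be the total probability of the pairs of this last kind, and $\rho_1$ that of those among them with $\beta=1$. Neither depends on $\theta_i$, and Lemma 3 gives $\rho\ge\Delta>0$. Moreover,

$$(16)\qquad d(P,F_i)=\rho\,\Big(\frac{\rho_1}{\rho}-\theta_i\Big).$$

Given the other parameters, $\theta_i$ falls within $\gamma$ of $\rho_1/\rho$ with probability at most $2\gamma/\sigma=\delta/n^2$. A union bound over the tests of the ideal run proves the assertion. The sampling argument of 5.1 now applies with $\gamma\Delta$ in place of $\Delta$.

It remains to compute $t_{P,C}(x)$ without listing candidates. For each constraint, the requirement that a candidate for $x$ not violate it is a 2-CNF formula in the surface features. Go through $PC$ in order, and add each requirement if the conjunction stays satisfiable. If it does not, all current survivors violate that constraint once, so it eliminates none of them. The final formula defines $S_{PC}(x)$. A solution can be found in polynomial time, and its cue value is $t_{P,C}(x)$. □

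### 5.4. The frequencies cannot be dispensed with

Magri's Restrictiveness problem asks for a ranking that is consistent with given underlying/surface pairs and whose language is minimal under inclusion among such rankings. His reduction passes through a bound on the cardinality of the language. The following reduction addresses inclusion directly and stays within the scope of Claim 2.

**Lemma 6.** *The Restrictiveness problem is NP-hard even if all constraints are oriented, there is only one faithfulness constraint, and the data contain every form of the target language.*

*Proof.* Given an instance of 3-Satisfiability, let $\mathcal X=\mathcal Y$ contain a form $z_\lambda$ for each literal $\lambda$ and a form $y_\kappa$ for each clause $\kappa$. Let $Z$ be the set of the $z_\lambda$. Put

$$Gen(z_\lambda)=\{z_\lambda\},\qquad Gen(y_\kappa)=\{y_\kappa\}\cup\{z_\lambda:\lambda\in\kappa\}.$$

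The constraint $F$ assigns one violation to each unfaithful mapping. It is oriented, with the indicator of $Z$ as cue. For each literal $\lambda$, the markedness constraint $M_\lambda$ assigns 0 violations to $z_\lambda$, 2 to $z_{\neg\lambda}$, and 1 to every other form. The data are the pairs $(z_\lambda,z_\lambda)$.

Every ranking is consistent with the data, and every language contains $Z$. The form $y_\kappa$ is illicit iff, for some $\lambda\in\kappa$, the constraint $M_\lambda$ outranks both $M_{\neg\lambda}$ and $F$. A ranking with language $Z$ thus yields a satisfying assignment, namely the one that makes $\lambda$ true iff $M_\lambda\gg M_{\neg\lambda}$. Conversely, given a satisfying assignment, ranking the constraints of its true literals on top produces the language $Z$.

For a satisfiable instance, $Z$ is therefore the only minimal language, and any solution of the Restrictiveness problem yields a satisfying assignment. □
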